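# Conformal Prediction Conditional on the Entire Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction interval for a node attribute should be reliable for the node at hand, given its place in the network. We construct a split conformal procedure that is valid in finite samples under joint exchangeability. Its coverage conditional on the entire graph, all covariates, and any fixed fraction $\tau<1$ of the responses converges to the nominal level, and its interval asymptotically agrees with that of an oracle who knows the model. This holds for sparse graphon models without smoothness or rank conditions, from dense graphs down to bounded average degree, and also with unknown nonlinear neighborhood effects. The restriction on $\tau$ is sharp: if $\tau\to1$, no procedure matches the oracle in all of these models.

## 1 Introduction

How well an individual's outcome can be predicted often depends on where that individual sits in a network. A well-connected user of an online platform reveals much through their contacts, while a user with one contact reveals little. An interval that is correct on average over users may be misleading for both.

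Lunde, Levina and Zhu [14] laid the foundation for conformal prediction in this setting. Consider $N$ nodes with responses $Y_i$, covariates $X=(X_1,\dots,X_N)$ and adjacency matrix $A$. They show that joint exchangeability gives the marginal guarantee
$$P(Y_N\in\hat C)\ge 1-\alpha. \tag{1}$$
For independent nodes linked by a graphon, they also obtain
$$P(Y_N\in \hat C\mid X_N,Z_N)=1-\alpha+o_P(1), \tag{2}$$
where $Z_N$ is a finite-dimensional population quantity estimated by a network covariate $\hat Z_N$. They verify (2) for kernel regression with bandwidth $h$, assuming that $(X_i,Z_i)$ has a density bounded above and below on a rectangle in $\mathbb R^q$ and that $\max_i\|\hat Z_i-Z_i\|=o_P(h^{q+1})$.

Property (2) says nothing about features of the graph other than $Z_N$, and its proof excludes responses that influence one another. It also relies on consistent network covariates, which a node with a few neighbors cannot supply. The simulations in [14] led the authors to doubt that conditional validity is a realistic goal in very sparse graphs.

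We show that a much stronger property is attainable, even at bounded degree. For any $\tau<1$, one procedure satisfies both (1) and
$$P\big(Y_N\in\hat C\mid A,\,X,\,Y_1,\dots,Y_{\lceil\tau N\rceil}\big)=1-\alpha+o_P(1). \tag{3}$$
Thus coverage holds conditionally on every network covariate at once. Our first result adds to (1) a finite-sample bound on the error in (3), for any jointly exchangeable law with continuous predictive distributions. We then show that the bound vanishes in graphon models, with or without neighborhood effects. For graphon models with diverging average degree, we also recover (2) for every consistently estimable $Z_N$, with no condition on its rate of estimation or its support.

These results follow from showing that $\hat C$ matches an oracle interval. Our last result is that such matching is impossible if the oracle sees a fraction of the responses tending to one. Likewise, no interval procedure always satisfies (3) with all $N-1$ observed responses in the conditioning.

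Section 2 reviews earlier work, and Section 3 describes the models and the algorithm. The results are stated in Section 4 and discussed in Section 5. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Conformal Prediction

The general theory is developed in [22]. Nontrivial conditional coverage cannot be guaranteed in finite samples without assumptions [4, 12]. It can be reached asymptotically with the distributional score of [8], which both [14] and we use.

For networks, marginal validity has been extended to graph neural networks [11] and to non-uniform sampling [13]. Asymptotic conditional validity for dyadic responses is proved in [15] under consistency assumptions. The closest recent work is by Shen and Yu [20], who strengthen the guarantee of [14] by controlling coverage errors weighted by functions in a chosen class, with rates for linear and kernel classes. Their bounds are distribution-free. Ours vanish model by model, but (3) controls all weight functions bounded by one simultaneously.

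### 2.2 Network-Assisted Prediction

Consistent node prediction in latent position graphs has been studied for growing degrees [10, 21]. At bounded degree, [3] identifies the best local classifier in a known block model. Our benchmark uses the whole graph, and the model is unknown and nonparametric.

We borrow several tools:

- Bounding prediction risk by the chain rule for relative entropy is classical [24], as is exponential weighting [7], which was applied to distribution functions in [23].
- Revealing a random number of variables to decorrelate the rest is the pinning technique of [17, 19].
- Least cut norm fitting of integrable graphons comes from [5].
- Our lower bound uses the second moment calculation of [2], the blowing-up method of [1], and a randomly chosen model in the style of [9]. It exploits a discontinuous phase transition of the kind studied with physics methods in [25].

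## 3 Problem Setup and a Conformal Prediction Algorithm

### 3.1 Jointly Exchangeable Models

Let $Y_i\in\mathbb R$ and $X_i\in\mathbb R^p$, and let $A$ be the adjacency matrix of a simple graph on $[N]=\{1,\dots,N\}$. Only $Y_N$ is unobserved. Write $\mathcal O_k=\sigma(A,X,Y_1,\dots,Y_k)$.

**Assumption 1.** The law of $(A,X,Y)$ is invariant under relabeling of the nodes.

The two settings below satisfy this assumption and correspond to those of [14].

**Setting 1 (Graphon model).** The triplets $(Y_i,X_i,\xi_i)$ are i.i.d., with $\xi_i$ uniform on $[0,1]$. Given the triplets, edges are independent, with probabilities $\rho_Nw(\xi_i,\xi_j)\wedge1$. The function $w\ge0$ is symmetric and integrable. Neither $w$ nor the law of a triplet depends on $N$. Either $\rho_N\to0$, or $\rho_Nw\le1$ for all $N$. A constant $\rho$ is covered by replacing $w$ with $w\wedge\rho^{-1}$.

The graph depends on $\xi_i$ only through the *type*
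$$T_i=\Big(\int_Iw(\xi_i,v)\,dv\Big)_{I\text{ a dyadic interval}}.$$
Write $T=(T_1,\dots,T_N)$.

**Proposition 1.** *In Setting 1, the responses are independent given $(A,X,T)$, and $Y_i$ has conditional distribution function $F_i^\circ=P(Y_i\le\cdot\mid X_i,T_i)$.*

**Assumption 2.** (i) $F_1^\circ$ is almost surely continuous. (ii) Either $\iint w\log^+w<\infty$ or $N\rho_N\to\infty$.

**Setting 2 (Neighborhood effects).** The triplets $(Y_i^0,X_i,\xi_i)$ and the graph follow Setting 1. Let $W=W(A)$ be a known nonnegative matrix with row sums at most one. Let $\hat Z_i$ be known functions of $(A,X)$, of fixed dimension. Both $W$ and $\hat Z$ commute with relabeling. With $\tilde Y=WY$, the responses solve
$$Y_i=\psi(\tilde Y_i,\hat Z_i)+Y_i^0 .$$
The unknown function $\psi$ does not depend on $N$. It is continuously differentiable with bounded gradient, and $\sup|\partial_1\psi|<1$. The solution is unique by contraction. Linear $\psi$ gives the linear-in-means model [16], here with arbitrary latent homophily.

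### 3.2 Working Models

In place of network covariates we use a countable library of *working models*. A working model is a positive density $q(y\mid A,X)$ on $\mathbb R^N$, with finite marginal densities, that is unchanged when $(y,A,X)$ are relabeled together. It need not be correct. For $i>k$, let $F^q_{k,i}$ be the distribution function of $y_i$ under $q$ given $y_1=Y_1,\dots,y_k=Y_k$.

Let $\nu$ denote the standard Cauchy law and also its density. Split $\mathbb R$ into $2^r$ intervals of equal $\nu$-mass, and let $[y]_r$ be the cell containing $y$. For vectors this is applied coordinatewise.

Fix positive integers $L,r,s$ and $t\ge2^r$. Let $\mathcal H$ be the finite set of conditional probability tables $h([y]_r\mid z,[x]_s)$, $z\in[L]$, whose entries are positive multiples of $1/t$. Given a law $\Lambda(z\mid A,X)$ on $[L]^N$, put
$$Q(c\mid A,X)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\sum_{z}\Lambda(z\mid A,X)\prod_ih(c_i\mid z_i,[X_i]_s),$$
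$$q(y\mid A,X)=Q([y]_r\mid A,X)\prod_i2^r\nu(y_i).$$
The *base models* are those obtained from the next two choices of $\Lambda$.

**Example 1: Block posteriors.** For a positive rational table $g$ and a positive rational symmetric matrix $B$, set $b_{ac}=B_{ac}/(N+B_{ac})$ and
$$\Lambda(z\mid A,X)\propto\prod_ig(z_i\mid[X_i]_s)\prod_{i<j}b_{z_iz_j}^{A_{ij}}(1-b_{z_iz_j})^{1-A_{ij}}.$$

**Example 2: Cut norm partitions.** Write $\|M\|_{\square}=\max_{u,v\in[-1,1]^N}u^\top Mv$. Let $\Lambda$ be uniform on the labelings $z$ that minimize $\min_{B\in\mathbb R^{L\times L}}\|A-(B_{z_iz_j})_{i,j}\|_\square$.

**Example 3: Transformed models.** Let $\Psi_j$ be the set of $C^1$ functions with $|\psi(0)|\le j$, $|\nabla\psi|\le j$ and $|\partial_1\psi|\le1-1/j$. It is separable under locally uniform convergence of functions and gradients. Fix a countable dense subset of each $\Psi_j$. For $\psi\in\Psi_j$ and a base model $q$, define
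$$\Phi_\psi(y)_i=y_i-\psi((Wy)_i,\hat Z_i),\qquad q_\psi(y)=q(\Phi_\psi(y))\det\nabla\Phi_\psi(y).$$
By contraction, $\Phi_\psi$ is a diffeomorphism with Jacobian determinant in $[j^{-N},2^N]$. The same holds for any subset of coordinates with the others held fixed, so $q_\psi$ is a working model. The *transformed models* are the $q_\psi$ with $\psi$ in one of the dense subsets.

### 3.3 Split Conformal Prediction

Fix a library $q_1,q_2,\dots$ and weights $\pi_e>0$ that sum to one. Neither the weights nor the parameters indexing the models depend on $N$. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and let $\ell(F,y)=\|F-1\{y\le\cdot\}\|^2$. For $\tau\in(0,1)$ put $n=\lceil\tau N\rceil$ and $m=\lfloor(N-n)/2\rfloor$, and suppose $m\ge1$.

**Algorithm 1.**

1. Draw $K$ uniformly from $\{n,\dots,n+m-1\}$, independently of the data.
2. For $n\le k\le K$ and $i>k$, set $\hat F_{k,i}=\sum_ev_{k,e}F^{q_e}_{k,i}$, where $\sum_e v_{k,e}=1$ and
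$$v_{k,e}\propto\pi_e\exp\Big(-\frac12\sum_{j=n}^{k-1}\ell(F^{q_e}_{j,j+1},Y_{j+1})\Big).$$
3. Compute $S_i=|2\hat F_{K,i}(Y_i)-1|$ for $K<i<N$. Let $\hat d$ be the $\lceil(1-\alpha)(N-K)\rceil$-th smallest of $S_{K+1},\dots,S_{N-1},\infty$.
4. Return the interval $\hat C=\{y:|2\hat F_{K,N}(y)-1|\le\hat d\}$.

## 4 Main Results: Validity Conditional on the Network

### 4.1 Finite-Sample Validity

Let $F_{k,i}=P(Y_i\le\cdot\mid\mathcal O_k)$ be the true predictive distribution. Define the oracle interval and its disagreement with $\hat C$ by
$$C^*=\{y:|2F_{K,N}(y)-1|\le1-\alpha\},\qquad\Delta_N=P(Y_N\in\hat C\,\triangle\,C^*). \tag{4}$$
Requiring $\Delta_N\to0$ is stronger than requiring conditional validity. For instance, it excludes the procedure that returns $\mathbb R$ or $\emptyset$ at random.

Our bound involves the quality of the library,
$$R_N=\inf_e\Big\{\operatorname{err}(q_e)+\frac{1+2\log(1/\pi_e)}m\Big\},\qquad \operatorname{err}(q)=\frac1m\sum_{k=n}^{n+m-1}E\|F^q_{k,k+1}-F_{k,k+1}\|^2 .$$
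It also involves a modulus of continuity. Let $\omega_F(\delta)$ be the supremum of the $F$-mass of intervals of $\nu$-mass at most $\delta$, and let $\omega_N(\delta)=E\,\omega_{F_{K,N}}(\delta)$.

**Theorem 1 (Marginal and Conditional Validity).** *Under Assumption 1, Algorithm 1 with any library has the following properties.*

*(a) $P(Y_N\in\hat C)\ge1-\alpha$.*

*(b) If $F_{K,N}$ is almost surely continuous, then for every $\delta\in(0,1]$,*
$$E\big|P(Y_N\in\hat C\mid K,\mathcal O_K)-(1-\alpha)\big|\le\Delta_N\le18\Big(\omega_N(\delta)+\sqrt{R_N/\delta}\Big)^{1/3}.$$

Part (a) follows by the argument of [14]. Part (b) is new, and it needs no independence, mixing or stability condition on the scores. Since $K\ge n$, the convergence $\Delta_N\to0$ implies (3).

**Remark 1.** The chain rule and Pinsker's inequality give
$$\operatorname{err}(q)\le\frac1{2m}\,E\,\mathrm{KL}(P_{Y\mid A,X}\,\|\,q). \tag{5}$$
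A working model therefore needs only a small relative entropy *per node*.

### 4.2 Asymptotic Conditional Validity

**Theorem 2 (Conditional Validity at Every Sparsity).** *Consider Setting 1 under Assumption 2, and let the library contain the base models.*

*(a) For every $\tau\in(0,1)$, $\Delta_N\to0$. In particular, (3) holds.*

*(b) Suppose $N\rho_N\to\infty$, and let $C^\circ=\{y:|2F_N^\circ(y)-1|\le1-\alpha\}$. Then $P(Y_N\in\hat C\triangle C^\circ)\to0$, and*
$$P(Y_N\in\hat C\mid K,A,X,T,Y_1,\dots,Y_{N-1})=1-\alpha+o_P(1).$$

The algorithm is not told $\rho_N$, and the law of the covariates is arbitrary.

**Remark 2.** Part (b) implies (2) whenever $Z_N$ is a fixed function of $\xi_N$ and $\hat Z_N-Z_N\to0$ in probability for some function $\hat Z_N$ of $(A,X)$. Indeed, $1\{Y_N\in C^\circ\}$ is independent of $(X_N,\hat Z_N)$ by Proposition 1. Its joint law with $(X_N,Z_N)$ does not depend on $N$, so passing to the limit shows that it is independent of $(X_N,Z_N)$.

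**Remark 3.** Assumption 2(i) is the analog of the continuity assumption in [14], with the full type in place of $Z_i$. If it fails, add independent Uniform$[-h,h]$ noise to the responses and widen $\hat C$ by $h$ on each side. The coverage given $(A,X)$ is then at least $1-\alpha-o_P(1)$ for every response law.

**Theorem 3 (Conditional Validity with Neighborhood Effects).** *Consider Setting 2 under Assumption 2(ii), and let the library contain the transformed models. Suppose that*
$$E\,\mathrm{KL}(P_{Y_1^0\mid X_1,T_1}\,\|\,\nu)<\infty,\qquad\sup_NE\big(|\tilde Y_1|+|\hat Z_1|\big)<\infty .$$
*Then $\Delta_N\to0$ for every $\tau\in(0,1)$, and (3) holds.*

The first condition holds, for example, if $Y_1^0$ has a uniformly bounded conditional density and $E\log(1+|Y_1^0|)<\infty$.

### 4.3 Limits of Conditional Validity

**Theorem 4 (The Fraction $\tau$ Cannot Tend to One).** *Let $\alpha\in(0,1/2)$. Let $K$ be independent of the data, with $k_N\le K\le N-1$ for integers $k_N$ such that $k_N/N\to1$. Take any sequence of prediction sets $\hat C$, possibly randomized, computed from $K$ and all observed data.*

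*There is a model in Setting 1 that satisfies Assumption 2, with $p=1$, a 20-block graphon and $N\rho_N\le150$, for which:*

*(a) the disagreement $\Delta_N$ in (4) does not tend to zero;*

*(b) if $K=N-1$ and $\hat C$ is always an interval, then $P(Y_N\in\hat C\mid\mathcal O_{N-1})$ does not converge in probability to $1-\alpha$.*

*In (b), the seed of a randomized procedure is included in the conditioning.*

## 5 Discussion

Conditional validity does not require consistent estimates of latent positions. It is enough to learn the uncertainty that remains about them, and this is possible even at bounded degree. The price is a positive fraction of the responses. It can be arbitrarily small, but by Theorem 4 it cannot vanish.

Our results concern what is statistically possible. The library involves exponentially large sums, and we make no claim of computational efficiency and report no experiments. Theorem 1 applies equally to small, tractable libraries. We do not know whether the $w\log^+w$ condition can be removed at bounded degree, or whether Theorem 3 extends to the non-additive neighborhood effects allowed in [14].

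## References

1. Ahlswede, Gács and Körner (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.
2. Banks, Moore, Neeman and Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
3. Baranwal, Fountoulakis and Jagannath (2023). Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391.
4. Barber, Candès, Ramdas and Tibshirani (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.
5. Borgs, Chayes, Cohn and Ganguly (2015). Consistent nonparametric estimation for heavy-tailed sparse graphs. arXiv:1508.06675.
6. Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford.
7. Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*. Cambridge.
8. Chernozhukov, Wüthrich and Zhu (2021). Distributional conformal prediction. *PNAS* 118.
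9. Devroye (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. PAMI* 4.
10. Gjorgjevski, Keriven, Barthelmé and De Castro (2024). Node regression on latent position random graphs via local averaging. arXiv:2410.21987.
11. Huang, Jin, Candès and Leskovec (2023). Uncertainty quantification over graph with conformalized graph neural networks. arXiv:2305.14535.
12. Lei and Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.
13. Lunde (2023). On the validity of conformal prediction for network data under non-uniform sampling. arXiv:2306.07252.
14. Lunde, Levina and Zhu (2023). Conformal prediction for network-assisted regression. arXiv:2302.10095.
15. Lunde, Yang, Levina and Zhu (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
16. Manski (1993). Identification of endogenous social effects: the reflection problem. *Rev. Econ. Stud.* 60.
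17. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
18. Polyanskiy and Wu (2025). *Information Theory: From Coding to Learning*. Cambridge.
19. Raghavendra and Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
20. Shen and Yu (2026). Conditional predictive inference for general structured data with group symmetries. arXiv:2605.17934.
21. Tang, Sussman and Priebe (2013). Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41.
22. Vovk, Gammerman and Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
23. V'yugin and Trunov (2019). Online learning with continuous ranked probability score. arXiv:1902.10173.
24. Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
25. Zhang, Moore and Zdeborová (2014). Phase transitions in semisupervised clustering of sparse networks. arXiv:1404.7789.

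## Appendix

We use standard properties of entropy $H$, mutual information $I$ and relative entropy [18], and the inequalities of Hoeffding, Bernstein and McDiarmid [6]. Auxiliary notation is local to each argument.

*Proof of Proposition 1.* Let $\mathcal T$ be the $\sigma$-field on $[0,1]$ generated by the type. Let $E_1$ and $E_2$ denote conditional expectation given $\mathcal T$ in the first and second argument. Averaging $w(u,\cdot)$ over the dyadic intervals of a given level produces a function fixed by $E_1$, and these functions converge to $w$ in $L^1$. Hence $E_1w=w$, and $E_2w=w$ by symmetry. So $w=E_1E_2w$ agrees almost everywhere with a $\mathcal T\otimes\mathcal T$-measurable function. Thus $A$ is independent of the triplets given $T$, and the claim follows. ∎

**Lemma 1.** *For distribution functions $F,G$ and $\delta\in(0,1]$,*
$$\|F-G\|_\infty\le\omega_F(\delta)+\|F-G\|/\sqrt\delta .$$

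*Proof.* Suppose $G(x)-F(x)=a>\omega_F(\delta)$. Then $1-F(x)>\omega_F(\delta)$, so there is an interval $(x,x']$ of $\nu$-mass $\delta$. On it, $G-F\ge a-\omega_F(\delta)$. Therefore $\|F-G\|^2\ge\delta(a-\omega_F(\delta))^2$. If instead $F(x)-G(x)=a$, use an interval to the left of $x$. ∎

*Proof of Theorem 1.* Define $S_N$ like the other scores, and let $M=N-K$. Given $K$, a permutation fixing $1,\dots,K$ leaves the weights $v_{K,e}$ unchanged. Hence $(Y_i,\hat F_{K,i},F_{K,i})_{i>K}$ is exchangeable.

Let $S^*$ be the $\lceil(1-\alpha)M\rceil$-th smallest of $S_{K+1},\dots,S_N$. Then $Y_N\in\hat C$ exactly when $S_N\le S^*$. At least $(1-\alpha)M$ of the scores are at most $S^*$, which proves (a).

For (b), each $U_i=|2F_{K,i}(Y_i)-1|$, $i>K$, is uniform on $[0,1]$ given $(K,\mathcal O_K)$. This gives the first inequality. For the second, put $\gamma=\omega_N(\delta)+\sqrt{R_N/\delta}$. We may assume $\gamma\le1$, and then $1/m\le R_N\le\gamma$.

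*Step 1: aggregation.* The map $f\mapsto e^{-\|f\|^2/2}$ is concave on the unit ball. Defining $\hat F_{k,i}$ for all $n\le k<n+m$ by the formula in the algorithm, we get
$$e^{-\ell(\hat F_{k,k+1},Y_{k+1})/2}\ge\sum_ev_{k,e}\,e^{-\ell(F^{q_e}_{k,k+1},Y_{k+1})/2}.$$
The right side is the ratio of consecutive normalizing constants of the weights. Multiplying over $k$ gives, for every index $e$,
$$\sum_k\ell(\hat F_{k,k+1},Y_{k+1})\le\sum_k\ell(F^{q_e}_{k,k+1},Y_{k+1})+2\log(1/\pi_e).$$
For $\mathcal O_k$-measurable $G$ we have $E\ell(G,Y_{k+1})=E\|G-F_{k,k+1}\|^2+E\ell(F_{k,k+1},Y_{k+1})$. Taking expectations and exchanging nodes $k+1$ and $N$ gives $E\|\hat F_{K,N}-F_{K,N}\|^2\le R_N$. By Lemma 1,
$$E|S_N-U_N|\le2\gamma. \tag{6}$$

*Step 2: decorrelation.* For each $y$, $F_{k,N}(y)$ is a $[0,1]$-valued martingale in $k$. Its increments are orthogonal, so $E\|F_{K+1,N}-F_{K,N}\|^2\le1/m\le R_N$. By Lemma 1, $E\|F_{K+1,N}-F_{K,N}\|_\infty\le\gamma$.

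Fix $x\in[0,1]$ and condition on $K$. The event $\{U_N\le x\}$ says that $Y_N$ lies in an $\mathcal O_K$-measurable interval. Hence
$$|P(U_N\le x\mid K,\mathcal O_{K+1})-x|\le2\|F_{K+1,N}-F_{K,N}\|_\infty.$$
Since $U_{K+1}$ is $\mathcal O_{K+1}$-measurable, the covariance of $1\{U_{K+1}\le x\}$ and $1\{U_N\le x\}$ given $K$ has mean absolute value at most $2\gamma$. By exchangeability, the empirical distribution function $\hat G$ of $(U_i)_{i>K}$ satisfies
$$E(\hat G(x)-x)^2\le\frac1{4m}+2\gamma\le3\gamma. \tag{7}$$

*Step 3: the quantile.* Let $u=\gamma^{1/3}$. By (6), (7) and Markov's inequality, the following hold outside an event of probability at most $8u$:

- at most $uM$ indices have $|S_i-U_i|>u$;
- $|\hat G(x)-x|<u$ at those of the points $x=1-\alpha\pm2u$ that lie in $[0,1]$.

These imply $|S^*-(1-\alpha)|\le3u$. In that case, the events $\{S_N\le S^*\}$ and $\{U_N\le1-\alpha\}$ can differ only if $|S_N-U_N|>u$ or $|U_N-(1-\alpha)|\le4u$. Therefore $\Delta_N\le8u+2u^2+8u\le18u$. ∎

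The next lemma shows that the base models are rich enough. For a base model of resolution $r$, write $C_i=[Y_i]_r$ and
$$D=\sum_{k=1}^NE\,\mathrm{KL}\big(P_{C_k\mid\mathcal O_{k-1}}\,\|\,Q_{C_k\mid A,X,C_{<k}}\big)=-E\log Q(C\mid A,X)-\sum_kH(C_k\mid\mathcal O_{k-1}).$$
Let $D^\circ$ be the same sum with $P_{C_k\mid X_k,T_k}$ as the first argument. Proposition 1 gives
$$D\le D^\circ=-E\log Q(C\mid A,X)-NH(C_1\mid X_1,T_1).$$

**Lemma 2.** *Consider Setting 1 under Assumption 2(ii), along a subsequence with $N\rho_N\to d\in[0,\infty]$. For every $\varepsilon>0$ and all sufficiently large $r$, some base model of resolution $r$ has $\limsup D/N\le\varepsilon$. If $d=\infty$, the same is true of $D^\circ$.*

*Proof.* For $L$ a power of two, let $\zeta_i=\lceil L\xi_i\rceil$, and let $w_L$ be the average of $w$ over the corresponding blocks. Then $w_L\to w$ almost everywhere and in $L^1$. It suffices to obtain the bound $3\varepsilon$.

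*Case $d<\infty$.* We use Example 1. Fix $h\in\mathcal H$, and define a comparison law $\tilde P$ for $(\zeta,A,X,Y)$ as follows. Independently for each node, draw in turn

- $X_i$ from its true law;
- $\zeta_i$ from $g(\cdot\mid[X_i]_s)$;
- $C_i$ from $h(\cdot\mid\zeta_i,[X_i]_s)$;
- $Y_i$ from its true conditional law given $(X_i,C_i)$, using a version supported on the cell $C_i$.

Then draw the edges independently with probabilities $b_{\zeta_i\zeta_j}$.

Under $\tilde P$, the law of $C$ given $(A,X)$ is the term $Q_h$ of the mixture $Q$. Also, $Y_i$ is independent of all other variables given $(X_i,C_i)$. So the $\tilde P$-law of $C_k$ given $\mathcal O_{k-1}$ is its $Q_h$-law given $(A,X,C_{<k})$. Using $Q\ge Q_h/|\mathcal H|$, the chain rule, data processing and convexity, we obtain
$$D-\log|\mathcal H|\le\mathrm{KL}(P_{\zeta,A,X,Y}\|\tilde P)\le N\,\mathrm{KL}(P_{\zeta_1,X_1,Y_1}\|\tilde P_{\zeta_1,X_1,Y_1})+\binom N2E\,\mathrm{kl}(p_N,b). \tag{8}$$
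Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws, $p_N=\rho_Nw\wedge1$, and $w,w_L,b,B$ are evaluated at nodes 1 and 2.

For the edge term, let $\varphi(x,y)=x\log(x/y)-x+y$. Pointwise, $N\,\mathrm{kl}(p_N,b)\to\varphi(dw,B)$. Moreover,
$$0\le N\,\mathrm{kl}(p_N,b)\le Np_N\log^+(p_N/b)+B,$$
which is at most a constant multiple of $1+w\log^+w$. By dominated convergence,
$$N\,E\,\mathrm{kl}(p_N,b)\to d\,E[w\log w-w_L\log w_L]+E\varphi(dw_L,B).$$
The first term tends to zero as $L\to\infty$, by Jensen's inequality and Fatou's lemma. The second is small when $B$ is close to $dw_L$. Fix $L$ and $B$ so that the sum is at most $\varepsilon$.

The relative entropy for one node in (8) equals
$$I(\zeta_1;Y_1\mid X_1,C_1)+I(\zeta_1,C_1;X_1\mid[X_1]_s)+E\,\mathrm{KL}(P_{\zeta_1,C_1\mid[X_1]_s}\,\|\,gh).$$
The first term is $H(\zeta_1\mid X_1,[Y_1]_r)-H(\zeta_1\mid X_1,Y_1)$. As $\zeta_1$ takes finitely many values, it tends to zero as $r\to\infty$ by martingale convergence. For fixed $r$, the second term tends to zero as $s\to\infty$ for the same reason. The third is then made small by choosing positive rational $g$ and $h$, with $t$ a common denominator. So the total is at most $\varepsilon$ for every large $r$, and (8) settles this case.

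*Case $d=\infty$.* We use Example 2, with any $r$. Let $I_1,\dots,I_J$ be the dyadic intervals of one level, and let $G_i=(\int_{I_j}w(\xi_i,v)\,dv)_{j\le J}$. Martingale convergence gives $H(C_1\mid[X_1]_s,G_1)\to H(C_1\mid X_1,T_1)$ as $s,J\to\infty$.

Consequently there are $s$, $J$ and conditional probabilities $\phi$, bounded away from zero and Lipschitz in $G_1$, such that
$$-E\log\phi(C_1\mid[X_1]_s,G_1)\le H(C_1\mid X_1,T_1)+\varepsilon. \tag{9}$$
To construct $\phi$, mix the true conditional law with a small multiple of the uniform law. Approximate the result in $L^1$ by Lipschitz functions, and project back onto the convex set of probability vectors with the same lower bound. Let $\kappa$ be an $\ell^1$-Lipschitz constant for $\log\phi$.

Let $\rho_NN^2\mu_N$ be the minimum value in Example 2, and let $\bar A=E[A\mid\xi]$. Bernstein's inequality, applied given $\xi$ with a union bound over the $4^N$ pairs of sign vectors, yields
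$$E\|A-\bar A\|_\square=O\big(\sqrt{N^3\rho_N}+N\big)=o(\rho_NN^2).$$
Setting 1 ensures $\|(w-1/\rho_N)_+\|_1\to0$. Comparing $\bar A$ entrywise with the block matrix $(\rho_Nw_L(\xi_i,\xi_j))$ therefore gives
$$\limsup E\mu_N\le\|w-w_L\|_1. \tag{10}$$

Let $v^j=(1\{\xi_l\in I_j\})_{l\le N}$. Given $\xi_i$, the count $(Av^j)_i$ is binomial, so
$$E\Big|\frac{(Av^j)_i}{N\rho_N}-G_{ij}\Big|\le\sqrt{\frac{\|w\|_1}{N\rho_N}}+\|(w-1/\rho_N)_+\|_1+\frac{\|w\|_1}N\to0 .$$
Let $z$ be any minimizer, with fitted matrix $B_z$. The quantity $(B_zv^j)_i/(N\rho_N)$ depends on $i$ only through $z_i$; call it $\tilde G_j(z_i)$. Since $\sum_i|((A-B_z)v^j)_i|\le\rho_NN^2\mu_N$, we have
$$\frac1N\sum_i\|G_i-\tilde G(z_i)\|_1\le J\mu_N+\epsilon_N,$$
where $\epsilon_N$ does not depend on $z$ and $E\epsilon_N\to0$.

Choose $t$ so large that each probability vector taken by $\phi$ is within a factor $e^\varepsilon$ of one whose entries are positive multiples of $1/t$. For each minimizer $z$, rounding $\phi(\cdot\mid\cdot,\tilde G(\cdot))$ then gives a table in $\mathcal H$. Keep only that table in the sum over $h$, and average over $z$. This shows that
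$$-\log Q(C\mid A,X)\le-\sum_i\log\phi(C_i\mid[X_i]_s,G_i)+N\kappa(J\mu_N+\epsilon_N)+N\varepsilon+\log|\mathcal H|.$$
Choose $L$ with $\kappa J\|w-w_L\|_1\le\varepsilon$. By (9) and (10), $\limsup D^\circ/N\le3\varepsilon$. ∎

*Proof of Theorem 2.* By Proposition 1, $F_{k,i}=E[F_i^\circ\mid\mathcal O_k]$ for $i>k$. Hence $\omega_N(\delta)\le E\,\omega_{F_1^\circ}(\delta)$, which tends to zero with $\delta$ by dominated convergence. In particular, $F_{K,N}$ is almost surely continuous. By Theorem 1, part (a) follows if $R_N\to0$. It suffices to prove this along subsequences on which $N\rho_N$ converges in $[0,\infty]$.

Suppose the laws induced by $F$ and $G$ on the $2^r$ cells are at total variation distance $v$. On each cell, $|F-G|$ is at most $v$ plus the $F$-mass of the cell. Thus $\|F-G\|^2\le\int|F-G|\,d\nu\le v+2^{-r}$. Pinsker's and Jensen's inequalities now give, for a base model,
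$$\operatorname{err}(q)\le2^{-r}+\sqrt{D/(2m)}. \tag{11}$$
Since $2m/N\to1-\tau$, Lemma 2 gives $\limsup R_N\le2^{-r}+\sqrt{\varepsilon/(1-\tau)}$ for every $\varepsilon>0$ and all large $r$. This proves (a).

For (b), note that (11) also holds with $F^\circ_{k+1}$ in place of $F_{k,k+1}$ and $D^\circ$ in place of $D$. Now $F_{k,k+1}$ is the best $\mathcal O_k$-measurable approximation to $F^\circ_{k+1}$ in mean square. Lemma 2 therefore gives $E\|F_{K,N}-F_N^\circ\|^2\to0$, and Lemma 1 gives $E\|F_{K,N}-F^\circ_N\|_\infty\to0$.

By Proposition 1, $|2F_N^\circ(Y_N)-1|$ is uniform and independent of $(K,A,X,T,Y_1,\dots,Y_{N-1})$. Hence $P(Y_N\in C^*\triangle C^\circ)\to0$, and $C^\circ$ has conditional coverage exactly $1-\alpha$. Both claims now follow from (a). ∎

*Proof of Theorem 3.* Again pass to a subsequence on which $N\rho_N$ converges in $[0,\infty]$.

*Step 1: the node effects.* Define $C_i$ and $D$ using $Y^0$. By the chain rule, convexity and Proposition 1, every base model satisfies
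$$E\,\mathrm{KL}(P_{Y^0\mid A,X}\|q)\le D+N\,E\,\mathrm{KL}\big(P_{Y_1^0\mid X_1,T_1,C_1}\,\|\,\nu(\cdot\mid C_1)\big).$$
The last expectation is $E\,\mathrm{KL}(P_{Y_1^0\mid X_1,T_1}\|\nu)$ minus the same quantity computed on the $2^r$ cells. It tends to zero as $r\to\infty$, because relative entropy is the increasing limit of its values on refining partitions that generate the Borel sets. Given $\varepsilon>0$, Lemma 2 thus provides a base model $q$ such that, for large $N$,
$$E\,\mathrm{KL}(P_{Y\mid A,X}\|q_\psi)=E\,\mathrm{KL}(P_{Y^0\mid A,X}\|q)\le\varepsilon N.$$
The equality holds because $Y^0=\Phi_\psi(Y)$ and $\Phi_\psi$ is a bijection given $(A,X)$.

*Step 2: approximating $\psi$.* Choose $j$ with $\psi\in\Psi_j$, and take $\psi_l\to\psi$ from the dense subset of $\Psi_j$. Let $a_l$ and $a_l'$ be the values of $|\psi-\psi_l|$ and $|\partial_1\psi-\partial_1\psi_l|$ at $(\tilde Y_1,\hat Z_1)$. By the moment condition, both tend to zero in probability as $l\to\infty$, uniformly in $N$. Also $a_l'\le2$ and $\sup_{l,N}Ea_l<\infty$.

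We compare $q_\psi$ and $q_{\psi_l}$ using three bounds.

- Let $\Gamma,\Gamma'$ be diagonal matrices with entries at most $1-1/j$ in absolute value. The entries of $W(I-\Gamma W)^{-1}$ are bounded by $j$. Differentiating along the segment from $\Gamma$ to $\Gamma'$ gives $|\log\det(I-\Gamma W)-\log\det(I-\Gamma'W)|\le j\sum_i|\Gamma_{ii}-\Gamma'_{ii}|$.
- The Cauchy density satisfies $|\log\nu(y)-\log\nu(y')|\le2\log(1+|y-y'|)$.
- Changing one coordinate of $c$ changes $\log Q(c\mid A,X)$ by at most $\log t$.

Let $\mathcal B$ be the finite set of cell boundaries. By exchangeability,
$$\frac1NE\Big|\log\frac{q_\psi(Y)}{q_{\psi_l}(Y)}\Big|\le jEa_l'+2E\log(1+a_l)+(\log t)\,P\big(\operatorname{dist}(Y_1^0,\mathcal B)\le a_l\big).$$
The right side tends to zero uniformly in $N$, since $\log(1+a_l)$ is uniformly integrable and $Y_1^0$ has no atoms. So some fixed library member has relative entropy at most $2\varepsilon N$ for large $N$. By (5), $R_N\to0$.

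*Step 3: the modulus.* A change of variables, convexity and the Cauchy bound above give
$$E\,\mathrm{KL}(P_{Y\mid A,X}\|\nu^{\otimes N})\le N\Big(\log2+E\,\mathrm{KL}(P_{Y_1^0\mid X_1,T_1}\|\nu)+2E|\psi(\tilde Y_1,\hat Z_1)|\Big)=O(N).$$
By the chain rule and exchangeability, $E\,\mathrm{KL}(P_{Y_N\mid K,\mathcal O_K}\|\nu)=O(N/m)=O(1)$. For any law $\mu$ and any set $I$ with $\nu(I)\le\delta<1$, data processing gives
$$\mu(I)\le\frac{\mathrm{KL}(\mu\|\nu)+\log2}{\log(1/\delta)}.$$
Thus $\sup_N\omega_N(\delta)\to0$ as $\delta\to0$, and Theorem 1 completes the proof. ∎

For Theorem 4, we first find a block model in which an arbitrarily small amount of extra information changes the posterior by a fixed amount. We then hide that information in the covariates.

Let $L=20$, $b=L^{-2}$ and $\theta=L^{-3}/4$. Choose $a\in(0,b)$ with $(2\sqrt a)^{1/2}\le\theta^2/L$. Choose $\eta>0$ with
$$21\eta<a/12,\qquad2\eta\le\theta,\qquad4\eta\le\min(\alpha,1/2-\alpha).$$
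Give each node a color $\zeta_i$ and a query $V_i$, both uniform on $\mathbb Z_L$, and a variable $U_i$ uniform on $[0,1]$, all independent. Given these, draw independent signs $B_i\in\{\pm1\}$ with means $\eta1\{\zeta_i=V_i\}$. Draw edges independently with probabilities $(d/N)\,w(\zeta_i,\zeta_j)$, where $w(c,c')=\frac L{L-1}1\{c\ne c'\}$.

The experiment $\mathcal E(\lambda,k)$ reveals $A$, all $V_i$ and $U_i$, the colors of the nodes with $U_i\le\lambda$, and $B_1,\dots,B_k$. Let $\mu_i^{\lambda,k}\in\mathbb R^L$ be the posterior of $\zeta_i$, and let $\mathbf u$ be the uniform probability vector. Put $x(\lambda,k)=E|\mu_N^{\lambda,k}-\mathbf u|^2$, with the Euclidean norm.

**Lemma 3.** *For every $\lambda\in[0,\eta)$ there are values $d=d_N(\lambda)\in(0,150)$ such that*
$$\limsup_Nx(\lambda,N)\le2\sqrt a,\qquad\liminf_Nx(\eta,k_N)\ge3\theta^2 .$$

*Proof. Step 1: a gap in the overlap.* For colorings $\sigma,z$, let $\Pi_{cc'}$ be the fraction of nodes with $(\sigma_i,z_i)=(c,c')$. Put $\chi(\sigma,z)=L^2\sum_{c,c'}(\Pi_{cc'}-L^{-2})^2$.

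Consider $\mathcal E(\lambda,N)$ with $0\le d\le150$. Let $P_0$ be the law under which $A$ is Erdős–Rényi with parameter $d/N$, and all other revealed variables are independent and uniform. Let $\mathcal L(z)$ be the likelihood ratio of the data given $\zeta=z$ with respect to $P_0$, and let $\bar{\mathcal L}$ be its average over $z$.

In $E_0[\mathcal L(\sigma)\mathcal L(z)]$, each node contributes a factor at most $(1+\eta^2)(1+L\eta)\le e^{21\eta}$. Each pair $i<j$ contributes the factor
$$1+\frac d{N-d}\,\frac{(L1\{\sigma_i=\sigma_j\}-1)(L1\{z_i=z_j\}-1)}{(L-1)^2}.$$
The numerators, summed over all ordered pairs $(i,j)$, equal
$$N^2\Big(L^2\sum\Pi_{cc'}^2-L\sum\Pi_{c\cdot}^2-L\sum\Pi_{\cdot c'}^2+1\Big)\le N^2\chi,$$
and the terms with $i=j$ are positive. Since $150/(2\cdot19^2)<1/4$, for large $N$ we get
$$E_0[\mathcal L(\sigma)\mathcal L(z)]\le\exp\big(N[1\{d>0\}\chi/4+21\eta]\big).$$

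If $\chi\le b$, then $|L^2\Pi_{cc'}-1|\le1$ for all $c,c'$. The inequality $(1+y)\log(1+y)-y\ge y^2/3$ on $[-1,1]$ then gives $\mathrm{KL}(\Pi\|\text{uniform})\ge\chi/3$. By convexity along rays from the uniform table, $\mathrm{KL}(\Pi\|\text{uniform})\ge(\chi\wedge b)/3$ always. There are at most $(N+1)^{400}$ tables. For independent uniform colorings, each has probability at most $e^{-N\,\mathrm{KL}(\Pi\|\text{uniform})}$.

Now let $\sigma$ be a posterior sample, and write $\chi=\chi(\sigma,\zeta)$. The pair $(\sigma,\zeta)$ has mass function $L^{-2N}E_0[\mathcal L(\sigma)\mathcal L(z)/\bar{\mathcal L}]$. So for any set $S$ and any $t>0$,
$$P(\chi\in S)\le P(\bar{\mathcal L}<t)+\frac{(N+1)^{400}}t\exp\Big(N\sup_{y\in S}\Big[1\{d>0\}\frac y4-\frac{y\wedge b}3+21\eta\Big]\Big). \tag{12}$$
We always have $P(\bar{\mathcal L}<t)\le t$. Taking $t=1/N$ shows that $P(a\le\chi\le b)\to0$ uniformly in $d\le150$. It also shows that $P(\chi>b)\to0$ when $d=0$.

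When $d=150$, there are $75N+o_P(N)$ edges, and each contributes $\log(20/19)$ to $\log\mathcal L(\zeta)$. The non-edges contribute $o_P(N)$, because $w$ has mean one. The nodes contribute at least $N\log(1-\eta)$. Since $\bar{\mathcal L}\ge L^{-N}\mathcal L(\zeta)$ and $75\log(20/19)-\log20>0.85$, we get $P(\bar{\mathcal L}<e^{N/2})\to0$. Then (12) with $t=e^{N/2}$ gives $P(\chi\le b)\to0$.

For fixed $N$, the probability $P(\chi>b)$ is continuous in $d$. For large $N$ we may therefore choose $d_N\in(0,150)$ so that it equals $a$.

*Step 2: the upper bound.* By exchangeability,
$$x(\lambda,N)=P(\sigma_N=\zeta_N)-1/L=E[\operatorname{tr}\Pi-1/L].$$
Since $|\operatorname{tr}\Pi-1/L|\le1\wedge\sqrt\chi$, this is at most $\sqrt a+P(\chi>a)=\sqrt a+a+o(1)$.

*Step 3: a short list.* A *guess* is a pair $(f,c)\in\{-1,0,1\}^N\times\mathbb Z_L$. Its *advantage* is $N^{-1}\sum_if_i(1\{\zeta_i=c\}-1/L)$.

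When $\chi>b$, some entry of $\Pi$ differs from $L^{-2}$ by more than $L^{-3}$. The row sums of $\Pi$ are $1/L+o_P(1)$, because $\sigma$ is marginally uniform. So with probability at least $a-o(1)$, one of the $2L^2$ guesses with $f_i=\pm1\{\sigma_i=c'\}$ has advantage at least $2\theta$.

Fix the best of these choices and the randomness used to draw $\sigma$. We obtain a deterministic rule whose guess has advantage at least $2\theta$ with probability at least $a/(3L^2)$, for large $N$. This rule uses $U_i$ only through $1\{U_i\le\lambda\}$.

Write $A_{ij}=A'_{ij}1\{\zeta_i\ne\zeta_j\}$ with i.i.d. Bernoulli variables $A'_{ij}$. The vectors
$$\Omega_i=(\zeta_i,V_i,B_i,1\{U_i\le\lambda\},(A'_{ij})_{j<i})$$
are independent. Let $\mathcal G$ be the set of values of $\Omega$ for which the rule succeeds and all degrees are at most $N^{1/10}$. Its probability is bounded away from zero. Apply McDiarmid's inequality to the Hamming distance from $\Omega$ to $\mathcal G$. The lower tail shows that its mean is $O(\sqrt N)$. The upper tail then shows that it is at most $N^{2/3}$ with probability tending to one.

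Given $\mathcal E(\lambda,k_N)$, form a list as follows. Fill in the missing signs in all possible ways. Then alter, in all possible ways, the node data and incident edges of at most $N^{2/3}$ nodes, keeping only graphs with maximum degree at most $N^{1/10}$. Apply the rule to each resulting data set. The number of guesses is at most
$$2^{N-k_N}\exp\big(O(N^{23/30}\log N)\big)=e^{o(N)}.$$
With probability tending to one, some listed guess has advantage at least $2\theta-N^{-1/3}$.

*Step 4: selecting from the list.* Given $\Omega$, the experiment $\mathcal E(\eta,k_N)$ reveals each remaining color independently with probability $\beta=(\eta-\lambda)/(1-\lambda)>0$. Estimate the advantage of each listed guess by
$$\frac1N\sum_if_i\big(1\{\zeta_i=c\}-1/L\big)\big(1\{U_i\le\lambda\}+\beta^{-1}1\{\lambda<U_i\le\eta\}\big).$$
This is unbiased given $\Omega$. By Hoeffding's inequality, its error exceeds $\varepsilon$ with probability at most $2e^{-2N\beta^2\varepsilon^2}$. The list is a function of $\Omega$, so a union bound shows that the guess with the largest estimate has expected advantage at least $2\theta-o(1)$.

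Write $k=k_N$. By conditioning on $\mathcal E(\eta,k)$ and applying Cauchy–Schwarz, that expected advantage is at most $(N^{-1}\sum_iE|\mu_i^{\eta,k}-\mathbf u|^2)^{1/2}$. Nodes $1,\dots,k$ are symmetric and $k/N\to1$, so
$$E|\mu_k^{\eta,k}-\mathbf u|^2\ge4\theta^2-o(1).$$
By Bayes' rule, $|\mu_k^{\eta,k}-\mu_k^{\eta,k-1}|\le2\eta$. Nodes $k$ and $N$ are symmetric in $\mathcal E(\eta,k-1)$. Orthogonality of martingale increments now gives
$$x(\eta,k)\ge x(\eta,k-1)=E|\mu_k^{\eta,k-1}-\mathbf u|^2\ge4\theta^2-4\eta^2-o(1)\ge3\theta^2-o(1).\qquad∎$$

*Proof of Theorem 4. Step 1: a quantity that cannot be estimated.* Let $p^*=\mu_N^{\eta,K}(V_N)$ and $\Upsilon=1\{\zeta_N=V_N\}-1/L$. As $K<N$, the query $V_N$ is independent of $\mu_N^{\eta,K}$. Therefore
$$E[p^*\Upsilon]=E[p^*(p^*-1/L)]=E\,x(\eta,K)/L\ge x(\eta,k_N)/L.$$
Let $\hat p\in[0,1]$ be computed from $\mathcal E(\lambda,N)$, $K$ and independent randomness. Then $E[\hat p\Upsilon]\le\sqrt{x(\lambda,N)}$. Since $|\Upsilon|\le1$, Lemma 3 and the choice of $a$ show that, for $d=d_N(\lambda)$ and large $N$,
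$$E|\hat p-p^*|\ge\theta^2/L\quad\text{for every such }\hat p. \tag{13}$$
Put $\lambda_j=\eta(1-2^{-j})$ for $j\ge0$. Choose increasing $N_j$ so that (13) holds for $\lambda_j$ at $N_j$. Set $\rho_{N_j}=d_{N_j}(\lambda_j)/N_j$, and set $\rho_N=1/N$ for all other $N$.

*Step 2: the models.* Let $g=1$ on $[1/4,3/4]$ and $g=-1$ on the rest of $[0,1]$. Draw $Y_i$ uniformly from $\{g=B_i\}$.

Fix a *key* $\kappa$, which is a map from pairs of integers to $\mathbb Z_L$. If $\lambda_j<U_i\le\lambda_{j+1}$, say that node $i$ has level $j$. In that case draw $J_i$ uniformly from $[N_j^3]$, and set
$$X_i=\big(V_i,\ j,\ J_i,\ \zeta_i+\kappa(j,J_i)\big).$$
For the other nodes set $X_i=V_i$. These countably many values can be coded as real numbers. For each key, this is a model in Setting 1 that satisfies Assumption 2.

When the key is known, $X$ reveals exactly the colors of the nodes with $U_i<\eta$. Hence the density of $Y_N$ given $(K,\mathcal O_K)$ is $1+\eta p^*g$ on $[0,1]$.

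Now draw the entries of $\kappa$ independently and uniformly, and take $N=N_j$. With probability at least $1-1/N_j$, the nodes of level $j$ or higher have distinct pairs (level, index). On this event their encrypted colors are independent uniform variables. They are also independent of the colors, the other data, and the key entries of lower levels.

The covariates of lower levels can be computed from $\mathcal E(\lambda_j,N)$ and those key entries. So, outside an event of probability $1/N_j$, the observed data can be simulated from $\mathcal E(\lambda_j,N)$ and independent randomness, jointly with $p^*$. By (13), any sequence of $[0,1]$-valued estimators has, on average over the key, $E|\hat p-p^*|\ge\theta^2/L-1/N_j$ at $N_j$. The reverse Fatou lemma then provides one key for which
$$\limsup_NE|\hat p-p^*|>0. \tag{14}$$

*Step 3: from prediction sets to estimators.* Let $I=\hat C\cap[0,1]$, and write $|I|$ for its Lebesgue measure. Let $\hat p$ be the projection onto $[0,1]$ of
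$$\frac{1-\alpha-|I|}{\eta\int_Ig},$$
with $\hat p=0$ if the denominator vanishes. Fix a key satisfying (14) for this estimator.

An interval $I'\subset[0,1]$ either contains $[1/4,3/4]$ or misses one of the two outer quarters, up to endpoints. Hence
$$\int_{I'}g\ge\min(1-|I'|,\ |I'|-1/2)\ge2\eta\quad\text{whenever }\big||I'|-(1-\alpha)\big|\le2\eta. \tag{15}$$

For (a), the oracle interval lies in $[0,1]$ and satisfies $|C^*|+\eta p^*\int_{C^*}g=1-\alpha$, so (15) applies to it. Given $K$, all observed data and the seed, $Y_N$ has density at least $1/2$ on $[0,1]$. Thus $E|I\triangle C^*|\le2\Delta_N$. If $\Delta_N\to0$, it follows that $\hat p-p^*\to0$ in probability, which contradicts (14).

For (b), the conditional coverage equals $|I|+\eta p^*\int_Ig$. Suppose it converges in probability to $1-\alpha$. Then (15) applies to $I$ with probability tending to one. Again $\hat p-p^*\to0$ in probability, which contradicts (14). ∎
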